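# The exact minimax error for a common marginal hazard function under censoring and exponential spatio-temporal dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loudy, Pambo Bello, Bouka and Nkiet obtain the uniform rate $(\log N/N)^{2/5}$ for a twice differentiable hazard, estimated from $N$ censored durations indexed by time and a $d$-dimensional grid. They assume exponential $\tau$-dependence and bounded bivariate densities. We determine what is possible without the second assumption, on observation boxes with sides at least $(\log N)^5$. For exponentially $\tau$-dependent survival times, the minimax uniform error, in probability, is asymptotic to an explicit constant times $\{(\log N)^{d+2}/N\}^{2/5}$. The two decay rates enter the constant through an isodiametric inequality. The censoring distribution does not enter it, provided censoring is independent, stationary and ergodic, with a continuous distribution whose support extends beyond the estimation interval. We also show that bounded bivariate densities can be replaced by a logarithmic bound on near ties. The exponent $d+1$ in this bound restores the rate $(\log N/N)^{2/5}$, and no smaller exponent does.

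## 1 Introduction

Durations recorded at neighboring sites and dates are rarely independent. Loudy, Pambo Bello, Bouka and Nkiet [13] study two kernel estimators of their common marginal hazard under right censoring. They arrive at the uniform rate $(\log N/N)^{2/5}$ of independent data from two assumptions on dependence. Their H1 requires the spatio-temporal $\tau$-coefficient of [1, 4] to decay like $e^{-\rho_1z-\rho_2w}$ in the time lag $z$ and the distance $w$. Their H6 requires uniformly bounded bivariate densities.

The second assumption is restrictive. It fails when one incident can end several durations at the same age, as in common shock models [14]. It also fails for the autoregression of Andrews [2], the usual reason for preferring $\tau$-dependence to mixing, because there each value determines the previous one.

For integrated squared error, Lerasle [12] shows that fast enough decay of $\tau$ preserves the rates of density estimation without bivariate densities. In uniform norm, Ragache and Wintenberger [15] obtain $(\log^4N/N)^{2/5}$ for certain geometrically dependent time series, including dynamical systems. Hang et al. [8] also obtain rates with logarithmic losses for dynamical systems. These upper bounds do not say whether a loss is necessary. For independent noise or observations, Korostelev [9], Donoho [6], and Korostelev and Nussbaum [10] found the exact minimax constants in uniform norm. We know of no earlier exact constant that depends on the decay rate of a dependence coefficient.

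Our objective is to find the exact cost of removing H6. For exponentially $\tau$-dependent survival times and hazards with Lipschitz derivative, under the assumptions of Section 3, we prove three facts.

* Every estimator loses a factor of order $(\log N)^{2(d+1)/5}$ in the worst case. We identify the constant, and a smoothed Nelson–Aalen estimator attains it.
* The constant is the same with and without censoring.
* H6 can be weakened to a logarithmic condition with a sharp exponent. Under additional regularity conditions, both estimators of [13] attain the optimal rate for every exponent up to this one.

The optimal kernel and the use of many disjoint perturbations come from [6, 9]. Repeating one value over a block is a familiar way of making dependent data uninformative; see, for example, [3]. The new steps are the determination of the worst blocks, and of the number of duration intervals that can carry them, together with a proof that no other dependence structure is worse.

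Section 2 defines the model and the estimators. Section 3 states the assumptions and theorems, and Section 4 illustrates the constant. Section 5 concludes, and the proofs are in Section 6.

## 2 Estimation of a common marginal hazard function

Let $d\ge0$ and $D=d+1$; the case $d=0$ is a time series. Each point $p=(t,\mathbf i)\in\mathbb Z\times\mathbb Z^d$ carries a survival time $\mathcal T_p\ge0$ and a censoring time $C_p\in[0,\infty]$. We observe
$$X_p=\min(\mathcal T_p,C_p),\qquad \delta_p=\mathbf 1\{\mathcal T_p\le C_p\}$$
for $p$ in the box $\mathcal R=\{1,\dots,T\}\times\prod_{j\le d}\{1,\dots,n_j\}$. Put $N=\#\mathcal R$ and $\ell=\log N$. A box is *admissible* if all its sides are at least $\ell^5$. **All limits are taken over admissible boxes as $N\to\infty$.**

Let $F,G,H$ be the distribution functions of $\mathcal T_p,C_p,X_p$, and put $\bar F=1-F$, $\bar G=1-G$ and $f=F'$. The target is $\lambda=f/\bar F$. The loss is the supremum norm $\|\cdot\|_{\mathcal C}$ on $\mathcal C=[x_1,x_2]$, where $0<x_1<x_2$. Set
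$$Y_N(y)=\frac1N\sum_{p\in\mathcal R}\mathbf 1\{X_p\ge y\},\qquad \bar G_N(y)=\frac1N\sum_{p\in\mathcal R}\mathbf 1\{C_p\ge y\}.$$

For a kernel $K$ and a bandwidth $h$, the smoothed Nelson–Aalen estimator [16] is
$$\check\lambda_h(x)=\frac1{Nh}\sum_{p\in\mathcal R}\frac{\delta_p}{Y_N(X_p)}K\Big(\frac{x-X_p}h\Big).$$
The Nadaraya–Watson-type estimator of [13] is $\widetilde\lambda_h=\widetilde f^*_h/(1-\widetilde H_h)$, where
$$\widetilde f_h^*(x)=\frac1{Nh}\sum_{p\in\mathcal R}\delta_pK\Big(\frac{x-X_p}h\Big),\qquad \widetilde H_h(x)=\frac1N\sum_{p\in\mathcal R}\int_{-\infty}^{(x-X_p)/h}K.$$
Their nearest neighbor estimator $\widehat\lambda_k(x)$ is $\widetilde\lambda_h(x)$ with $h$ equal to the distance from $x$ to the $k$-th nearest $X_p$.

## 3 Assumptions and Results

### 3.1 Weak dependence

For an integrable random vector $W$ and a $\sigma$-algebra $\mathcal M$, let
$$\tau(\mathcal M,W)=\mathbb E\sup_g\big|\mathbb E[g(W)\mid\mathcal M]-\mathbb Eg(W)\big|,$$
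where $g$ ranges over the functions that are 1-Lipschitz for $\|\cdot\|_1$. For nonempty finite sets $E,E'\subset\mathbb Z^D$, their *time gap* is $z=\min_{E'}t-\max_Et$. Their *spatial distance* $w$ is the Euclidean distance between their projections on $\mathbb Z^d$.

Given $\rho_1,\rho_2>0$, all other distances and diameters in $\mathbb R^D$ refer to the norm
$$|(t,\mathbf i)|=\rho_1|t|+\rho_2\|\mathbf i\|.$$
Its balls are double cones. The ball of diameter one has volume
$$\upsilon=\frac{\omega_d}{2^d(d+1)\rho_1\rho_2^d},$$
where $\omega_d$ is the volume of the Euclidean unit ball of $\mathbb R^d$ and $\omega_0=1$.

### 3.2 Assumptions

Fix $A,L,Q>0$, $M\ge Q$ and $A'\ge A_0$. Here $A_0\ge M$ depends only on $M$ and $d$, and is chosen in Section 6.3.

**A1.** The field $(\mathcal T_p)$ is strictly stationary and integrable. Whenever $z\ge0$ and $(z,w)\ne(0,0)$,
$$\tau\big(\sigma(\mathcal T_p:p\in E),(\mathcal T_p)_{p\in E'}\big)\le A\,\#E'\,e^{-\rho_1z-\rho_2w}.$$

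**A2.** On $[0,\infty)$, $\lambda\le M$ and $\lambda'$ is $L$-Lipschitz. On $\mathcal C$, $\lambda/\bar F\le Q$.

**A3.** The field $(C_p)$ is strictly stationary, ergodic and independent of $(\mathcal T_p)$. The function $G$ is continuous on $\mathbb R$, and $G(b)<1$ for some $b>x_2$.

**A4($s$).** For all $p\ne p'$ and every interval $I$ of length $0<|I|\le1$,
$$\mathbb P(\mathcal T_p\in I,\ \mathcal T_{p'}\in I)\le A'|I|\,\{\log(e/|I|)\}^{-s}.$$

Let $\mathcal P_s$ be the set of laws of $(\mathcal T_p)$ satisfying A1, A2 and A4($s$). The law of the censoring field is held fixed in all suprema.

**Remark 1.**

* A1 is the bound in H1 of [13], imposed on the survival times. If the $C_p$ are i.i.d., the observed durations in our lower bounds satisfy it as well.
* A2 is a Hölder ball of order two. It replaces the smoothness assumption H3 of [13].
* A3 requires no rate of decay and includes the uncensored case $C_p\equiv\infty$.
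* A4(0) follows from A2, so $\mathcal P_0$ has no condition on bivariate laws beyond A1. Bounded bivariate densities give a probability $O(|I|^2)$, which is much stronger than any A4($s$).

### 3.3 Results

Let $\psi$ minimize $\|\psi\|_2$ among the functions on $\mathbb R$ with $\psi(0)=1$ and 1-Lipschitz derivative. The minimizer exists, is even and has compact support [11, 17]. Define
$$\Gamma_N=\upsilon\,\frac{(d+1)^{d+1}}{(d+2)^{d+2}}\Big(\frac{\log N}5\Big)^{d+2},\qquad r_N=L^{1/5}\Big(\frac{2Q\,\Gamma_N}{\|\psi\|_2^2\,N}\Big)^{2/5}.$$

The first theorem shows that the error $r_N$ is attainable.

**Theorem 3.1.** *Assume A3, and take $K=\psi/\int\psi$ and $h=(r_N/L)^{1/2}$. For every $\varepsilon>0$,*
$$\sup_{\mathcal P_0}\mathbb P\big(\|\check\lambda_h-\lambda\|_{\mathcal C}>(1+\varepsilon)r_N\big)\to0.$$

The second theorem shows that no estimator does better, even if it knows the censoring law.

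**Theorem 3.2.** *Assume A3 and let $0<\varepsilon<1$. With the infimum taken over all estimators,*
$$\inf_{\lambda^\dagger}\sup_{\mathcal P_0}\mathbb P\big(\|\lambda^\dagger-\lambda\|_{\mathcal C}\ge(1-\varepsilon)r_N\big)\to1.$$
*Moreover, for every family of estimators $(\lambda^\dagger_{\mathcal R})$ there is a single law in $\mathcal P_0$ under which, almost surely, $\|\lambda^\dagger_{\mathcal R}-\lambda\|_{\mathcal C}\ge(1-\varepsilon)r_N$ for infinitely many admissible boxes.*

The last two theorems describe the passage from $r_N$ to the rate of independent data. For $0\le s\le d+1$, put
$$r_{N,s}=\Big(\frac{(\log N)^{d+2-s}}N\Big)^{2/5}.$$

**Theorem 3.3.** *Assume A3 and let $0\le s\le d+1$. For some $c_0>0$, both conclusions of Theorem 3.2 hold with $\mathcal P_s$ in place of $\mathcal P_0$ and $c_0r_{N,s}$ in place of $(1-\varepsilon)r_N$.*

**Theorem 3.4.** *Assume A1–A3 and A4($s$), with $0\le s\le d+1$. Suppose either that there is no censoring, or that $(C_p)$ satisfies A1 and $G$ has a bounded Lipschitz density on $[0,\infty)$. Let $K$ be a symmetric Lipschitz probability density with compact support. If $h\asymp r_{N,s}^{1/2}$, then*
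$$\|\widetilde\lambda_h-\lambda\|_{\mathcal C}=O(r_{N,s})\quad\text{a.s.}$$
*If $H'>0$ on $\mathcal C$ and $k\asymp Nr_{N,s}^{1/2}$, the same bound holds for $\widehat\lambda_k$.*

**Remark 2.** In this setting, the optimized uniform rate of [13] survives when bounded bivariate densities are replaced by A4($d+1$). It also survives for all $\rho_1,\rho_2>0$, whereas [13] requires both to exceed $3/2$. For $s<d+1$, no estimator attains that rate throughout $\mathcal P_s$.

## 4 Illustration of the Constant

This section explains the formula for $r_N$. It is not used in the proofs.

### 4.1 The least favorable fields

Suppose that the failures in a duration interval of length $h\approx N^{-1/5}$ occur in groups of diameter $r\log N$. The largest such group is a double cone with about $\upsilon(r\log N)^D$ points, and the variance in that interval is multiplied by this number.

Assumption A1 allows only a fraction of about $N^{-r}$ of all observations to belong to such groups. Hence about $N^{1/5-r}$ intervals can be affected. Taking the maximum over them contributes a factor $2(1/5-r)\log N$ to the squared error. The worst choice of $r$ gives
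$$\Gamma_N=\upsilon\,\ell^{D+1}\max_{r\ge0}\,(1/5-r)r^D.\tag{1}$$

Censoring hides a fraction of each group, but the remaining members still reveal the common failure time. This is why $G$ is absent from $r_N$. For independent data, by contrast, the variance of $\check\lambda_h(x)$ contains the factor $1/\bar G(x)$.

### 4.2 Numerical values

Replacing $\Gamma_N$ by $\ell/5$ in $r_N$ gives the expression found for independent noise in [6]. The ratio $5\Gamma_N/\ell$ is therefore the factor by which dependence divides the sample size.

| $d$ | Diameter of a group | Affected intervals | $5\Gamma_N/\ell$ |
|---|---|---|---|
| 0 | $\ell/10$ | $N^{1/10}$ | $\ell/(20\rho_1)$ |
| 1 | $2\ell/15$ | $N^{1/15}$ | $2\ell^2/(675\rho_1\rho_2)$ |
| 2 | $3\ell/20$ | $N^{1/20}$ | $9\pi\ell^3/(128000\rho_1\rho_2^2)$ |

The result is asymptotic and can be informative only when the last column is large. For $d=2$ and $N=10^6$, that column is about $580$ if $\rho_1=\rho_2=0.1$, but it is below one if $\rho_1=\rho_2=2$.

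## 5 Conclusion

Exponential $\tau$-dependence alone does not give the uniform rate of independent data. Under A1–A3 and on admissible boxes, the minimax error is $(1+o(1))r_N$ in probability, whatever the censoring distribution. A logarithmic bound on near ties with exponent $d+1$ restores the usual rate, and this exponent cannot be lowered. We have not determined the exact constants for $s>0$, nor treated boxes with a side shorter than $(\log N)^5$.

## 6 Proofs

The letter $c$ denotes constants that depend only on the fixed parameters and may change between occurrences. Statements hold for all sufficiently large $N$, uniformly over the laws considered. We use three standard results.

**Coupling** ([4]; [5, Section 7.1]). On an extended probability space, $\tau(\mathcal M,W)$ is the minimum of $\mathbb E\|W-W^*\|_1$ over copies $W^*$ of $W$ independent of $\mathcal M$. By iteration, integrable vectors $W_1,\dots,W_m$ have mutually independent copies $W_j^*$ with
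$$\mathbb E\|W_j-W_j^*\|_1\le\tau(\sigma(W_1,\dots,W_{j-1}),W_j).$$

**Bernstein's inequality.** A sum of independent centered variables bounded by $B$, with total variance at most $\sigma^2$, exceeds $\sigma\sqrt{2y}+By$ in absolute value with probability at most $2e^{-y}$.

**Isodiametric inequality.** A compact set $S\subset\mathbb R^D$ of diameter at most $R$ has volume at most $\upsilon R^D$. Indeed, $(S-S)/2$ lies in the ball of diameter $R$, and its volume is at least that of $S$ by the Brunn–Minkowski inequality.

### 6.1 Technical Lemmas

Unless stated otherwise, Lemmas 6.1–6.5 use only A1 and $f\le M$.

A *test family* is a family $(g_p)_{p\in\mathcal R}$ of deterministic functions, bounded by a fixed constant and with total variation at most $N$. For $E\subset\mathcal R$, put
$$S(E)=\sum_{p\in E}\{g_p(\mathcal T_p)-\mathbb Eg_p(\mathcal T_p)\}.$$
Numbers $v_p\ge0$ are *variance weights* if $\operatorname{Var}S(E)\le\sum_{p\in E}v_p$ for every $E\subset\mathcal R$. An interval $I$ is *short* if $N^{-1/2}\le|I|\le N^{-1/6}$.

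Let $U,U^*$ both have density $f$. For every $\sigma>0$, a fixed point lies between them with probability at most $2M\sigma+\mathbb E|U-U^*|/\sigma$. Optimizing in $\sigma$ and integrating against $|dg_p|$ gives
$$\mathbb E|g_p(U)-g_p(U^*)|\le cN\sqrt{\mathbb E|U-U^*|}.\tag{2}$$
By coupling and A1, the covariance of $g_p(\mathcal T_p)$ and $g_{p'}(\mathcal T_{p'})$ is at most $cNe^{-|p-p'|/2}$ in absolute value. Hence
$$\sum_{p':\,|p'-p|>10\ell}\big|\operatorname{Cov}(g_p(\mathcal T_p),g_{p'}(\mathcal T_{p'}))\big|\le1/N.\tag{3}$$

**Lemma 6.1.** *Every test family has variance weights $v_p=c\ell^D$. If all $g_p$ vanish outside a short interval $I$ and A4($s$) holds with $0\le s\le D$, one may take $v_p=c|I|\ell^{D-s}$.*

*Proof.* By (3), only $c\ell^D$ covariances need be considered for each $p$, and all are bounded. In the second case, the diagonal term is at most $c|I|$ and each other term is at most $c|I|\ell^{-s}+c|I|^2$. ∎

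**Lemma 6.2.** *Fix $\eta>0$. Suppose a test family has variance weights $v_p\le v$, where $v\ge N^{-1/2}$. Then, for $0<u\le6$,*
$$\mathbb P\Big(|S(\mathcal R)|>\Big(2u\ell\sum_pv_p\Big)^{1/2}+\eta\sqrt{Nv\ell}\Big)\le5N^{-u}.$$

*Proof.* Choose an integer $q\asymp\ell$ with $Ae^{-\min(\rho_1,\rho_2)q}\le N^{-24}$. Consider sets $E_1,E_2,\ldots\subset\mathcal R$ of one of two kinds: they follow each other with time gaps at least $q$, or they lie in one time slice at mutual spatial distances at least $q$. Coupling, (2) and the Cauchy–Schwarz inequality give independent copies $S_j^*$ of the $S(E_j)$ with $\sum_j\mathbb E|S(E_j)-S_j^*|\le cN^{-10}$. Thus
$$\mathbb P\Big(\sum_j|S(E_j)-S_j^*|>1\Big)\le cN^{-10}.\tag{4}$$

First cut one time slice into cubes of side $q$, and divide the cubes into $2^d$ classes by parity. In each class, apply (4) and Bernstein's inequality with $y=10\ell$. The summands are bounded by $cq^d$, and their total variance is at most $Nv/T$. It follows that, outside an event of probability $cN^{-9}$, every slice sum is bounded by
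$$\beta=c\big(\sqrt{Nv\ell/T}+\ell^D\big).$$

Next fix an integer $k_0\ge48/\eta^2$. Cut the time axis into alternating long blocks of length $k_0q$ and short blocks of length $q$, starting with a long one. The last block may be incomplete. The short blocks contain at most $N/k_0$ points of $\mathcal R$.

Apply (4) to the long and short blocks separately, and replace each $S_j^*$ by $S_j^*\mathbf 1\{|S_j^*|\le k_0q\beta\}$. By the slice bound, this changes some term with probability at most $cN^{-8}$. It changes the total mean by at most one, and it does not increase second moments.

Bernstein's inequality with $y=u\ell$ now gives, outside an event of probability $4N^{-u}+cN^{-8}$,
$$|S(\mathcal R)|\le\Big(2u\ell\sum_pv_p\Big)^{1/2}+\sqrt{12Nv\ell/k_0}+ck_0\ell^2\beta.$$
The second term is at most $\frac\eta2\sqrt{Nv\ell}$. The third is $o(\sqrt{Nv\ell})$, because $T\ge\ell^5$ and $Nv\ge\sqrt N$. ∎

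**Lemma 6.3.** *For arbitrary deterministic censoring times $C_p\in[0,\infty]$,*
$$\mathbb P\Big(\sup_y|Y_N(y)-\bar F(y)\bar G_N(y)|>N^{-9/20}\Big)\le cN^{-2}.$$

*Proof.* Both $Y_N$ and its mean $\bar F\bar G_N$ are monotone. Use the quantiles of order $j/N$ of the mean, as in the Glivenko–Cantelli theorem. The supremum is then at most $1/N$ plus the largest of $O(N)$ deviations, taken at these points or at their right limits. Each deviation is $|S(\mathcal R)|/N$ for a test family of indicators. Lemmas 6.1 and 6.2, with $u=3$, bound them all by $c\sqrt{\ell^{D+1}/N}$ with the stated probability. ∎

The next two lemmas are the main step. Put $\gamma=\ell^{-3D}$, and define the *range* of a short interval by
$$R(I)=\sup\{|p|:\ p\ne0,\ \mathbb P(\mathcal T_0\in I,\mathcal T_p\in I)>\gamma|I|\},\qquad\sup\emptyset=0.$$

**Lemma 6.4.** *Among disjoint short intervals of common length $\Delta$, at most $c\ell^{6D}(1+R)^De^{-R}/\Delta$ have range larger than $R\ge0$. In particular, every short interval has range at most $\ell$.*

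*Proof.* Fix $p\ne0$. By stationarity, $p$ and $-p$ give the same probabilities in the definition of the range. We may therefore assume that the time coordinate of $p$ is nonnegative.

Let $I_1,\dots,I_m$ be the intervals with $\mathbb P(\mathcal T_0\in I_j,\mathcal T_p\in I_j)>\gamma\Delta$. Put $\sigma=\gamma/(4M^2)$, so that $\Delta\le\sigma$. The functions $\chi_j(y)=(\sigma-\operatorname{dist}(y,I_j))_+$ are 1-Lipschitz, and $\mathbb E\chi_j(\mathcal T_p)\le2M\sigma^2$.

The supremum defining $\tau$ is inside the expectation, so we may use $\chi_j$ on the event $\{\mathcal T_0\in I_j\}$. This gives
$$Ae^{-|p|}\ge\sum_{j\le m}\mathbb E\big[\mathbf 1\{\mathcal T_0\in I_j\}\{\chi_j(\mathcal T_p)-\mathbb E\chi_j(\mathcal T_p)\}\big]\ge m\Delta(\sigma\gamma-2M^2\sigma^2)=\frac{m\Delta\gamma^2}{8M^2}.$$
Sum the resulting bound on $m$ over $|p|>R$. For $R=\ell$, the total is less than one. ∎

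**Lemma 6.5.** *Suppose a test family vanishes outside a short interval $I$, and $g_p\equiv0$ for $p$ outside a set $O\subset\mathcal R$. Suppose that every subset of $O$ containing $p$ and of diameter at most $R(I)$ has at most $m_p$ points, where $m_p\ge0$. Then*
$$v_p=m_p\,\mathbb Eg_p(\mathcal T_p)^2+c|I|$$
*are variance weights.*

*Proof.* Write $R=R(I)\le\ell$ and $\xi_p=g_p(\mathcal T_p)$. Lags above $10\ell$ are controlled by (3). For lags in $(R,10\ell]$, we have $\mathbb E|\xi_p\xi_{p'}|\le c\gamma|I|$. Also $|\mathbb E\xi_p\,\mathbb E\xi_{p'}|\le c|I|^2$. Therefore
$$\operatorname{Var}S(E)\le\mathbb E\sum_{p,p'\in E,\ |p-p'|\le R}|\xi_p\xi_{p'}|+c|I|\,\#E.$$

Let $\mathcal N_p=\{p'\in O:|p'-p|\le R,\ \mathcal T_{p'}\in I\}$. Applying $2|\xi_p\xi_{p'}|\le\xi_p^2+\xi_{p'}^2$ to the nonzero products bounds the double sum by $\sum_{p\in E}\xi_p^2\,\#\mathcal N_p$.

If $\xi_p\ne0$, then $p\in\mathcal N_p$. In that case $\#\mathcal N_p\le m_p$, unless $\mathcal N_p$ contains two points more than $R$ apart. There are at most $c\ell^{2D}$ candidate pairs. By the definition of $R$, each pair has both values in $I$ with probability at most $\gamma|I|$. Since $\#\mathcal N_p\le c\ell^D$ always,
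$$\mathbb E[\xi_p^2\,\#\mathcal N_p]\le m_p\mathbb E\xi_p^2+c\ell^{3D}\gamma|I|=m_p\mathbb E\xi_p^2+c|I|.\qquad∎$$

The last lemma is the bias bound of optimal recovery [6, 7]. Let $[-a,a]$ contain the support of $\psi$.

**Lemma 6.6.** *If $g'$ is 1-Lipschitz on $[-a,a]$, then $\big|\int\psi\,(g-g(0))\big|\le\int\psi-\|\psi\|_2^2$. In particular, $\int\psi>0$.*

*Proof.* Extend $1\pm(g-g(0))$ to a compactly supported function $\chi$ with 1-Lipschitz derivative. For $0\le t\le1$, the function $\psi+t(\chi-\psi)$ is feasible in the problem defining $\psi$. Differentiating its squared norm at $t=0$ gives $\int\psi(\chi-\psi)\ge0$. ∎

### 6.2 Proof of Theorem 3.1

Fix $0<\eta<\bar G(b)/2$. In this proof, $c$ does not depend on $\eta$. The bandwidth satisfies
$$r_N=Lh^2,\qquad NL^2h^5\|\psi\|_2^2=2Q\Gamma_N,\qquad h=N^{-1/5+o(1)}.\tag{5}$$

**Step 1: conditioning on the censoring times.** Tile $\mathbb Z^D$ by cubes of side $\lceil\eta\ell\rceil$. Call a cube *good* if, for every $y\in[0,b]$, the fraction of its points with $C_p\ge y$ is within $\eta$ of $\bar G(y)$. Call a point *good* if all cubes within distance $\ell$ of it are good. The number of these cubes is bounded in terms of $\eta$.

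The mean ergodic theorem, monotonicity in $y$ and continuity of $G$ show that a cube is good with probability tending to one. They also give $\sup_{[0,b]}|\bar G_N-\bar G|\to0$ in probability. By Markov's inequality, with probability tending to one,
$$\sup_{[0,b]}|\bar G_N-\bar G|\le\eta\quad\text{and at most }\eta N\text{ points of }\mathcal R\text{ are not good}.$$
This event involves only $(C_p)$. We condition on a realization in it, which leaves the law of $(\mathcal T_p)$ unchanged.

For $x\in\mathcal C$, define
$$g_{p,x}(y)=K\Big(\frac{x-y}h\Big)\frac{\mathbf 1\{y\le C_p\}}{\bar F(y)\bar G_N(y)}$$
on $I_x=[x-ah,x+ah]\subset[0,b]$, and $g_{p,x}=0$ elsewhere. This is a test family with total variation at most $c$. Let $Z(x)$ be its centered sum over $\mathcal R$, and put
$$\bar\lambda(x)=\frac1{Nh}\sum_pg_{p,x}(\mathcal T_p).$$
Then $\mathbb E\bar\lambda(x)=\int K(y)\lambda(x-hy)\,dy$, and Lemma 6.6 gives
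$$\|\mathbb E\bar\lambda-\lambda\|_{\mathcal C}\le\Big(1-\frac{\|\psi\|_2^2}{\int\psi}\Big)r_N.\tag{6}$$

Apply Lemma 6.3 twice, with the given censoring times and without censoring. With probability tending to one, uniformly in $x$,
$$|\check\lambda_h(x)-\bar\lambda(x)|\le cN^{-9/20}\,\frac{\#\{p\in\mathcal R:\mathcal T_p\in I_x\}}{Nh}\le cN^{-9/20}=o(r_N).\tag{7}$$

**Step 2: the variance.** A2 implies $|\lambda'|\le M+L$, so $\lambda/\bar F\le Q+ch$ on $I_x$. Hence
$$\sum_p\mathbb Eg_{p,x}(\mathcal T_p)^2=N\int_{I_x}K^2\Big(\frac{x-y}h\Big)\frac{\lambda(y)\,dy}{\bar F(y)\bar G_N(y)}\le(1+c\eta)\frac{Nh\|K\|_2^2\,Q}{\bar G(x)}.$$

We apply Lemma 6.5 with $O=\{p\in\mathcal R:C_p\ge x-ah\}$. Let a subset of $O$ contain a good point $p$ and have diameter at most $R(I_x)\le\ell$. The cubes that meet it are good. Viewed as solid cubes, their union has diameter at most $R(I_x)+c\eta\ell$. By the isodiametric inequality, we may take
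$$m_p=\{\bar G(x-ah)+\eta\}\,\upsilon\,\{R(I_x)+c\eta\ell\}^D.$$
At the other points, take $m_p=c\ell^D$ and use $\mathbb Eg_{p,x}(\mathcal T_p)^2\le ch$. The two factors involving $\bar G$ cancel up to $1+c\eta$. We obtain weights $v_p\le ch\ell^D$ with
$$\sum_pv_p\le Nh\|K\|_2^2\,Q\,\upsilon\,\{R(I_x)^D+c\eta\ell^D\}.\tag{8}$$

**Step 3: the maximum over a grid.** Let $\mathcal X$ be a grid of mesh $h/\ell$ in $\mathcal C$. For $j\ge1$, let $\mathcal X_j$ consist of the grid points with
$$(j-1)\eta\ell<R(I_x)\le j\eta\ell,$$
and put the points of range zero in $\mathcal X_1$. The intervals $I_x$, $x\in\mathcal X$, split into $O(\ell)$ families of disjoint intervals. Lemma 6.4, or the size of the grid when $j=1$, gives
$$\#\mathcal X_j\le N^{1/5-j\eta+2\eta}.$$

For each nonempty class, apply Lemma 6.2 with $u=1/5-j\eta+3\eta\ge\eta$. The total exceptional probability is at most $5(2+1/\eta)N^{-\eta}$. Outside this event, (8) and (1) give, for $x\in\mathcal X_j$,
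$$Z(x)^2\le2Nh\|K\|_2^2Q\upsilon\ell^{D+1}\{(1/5-j\eta)(j\eta)^D+c\eta\}\le(1+c\eta)\,2Nh\|K\|_2^2Q\Gamma_N.$$

**Step 4: the maximum over $\mathcal C$.** Let $x'$ belong to a grid of mesh $N^{-2}$ in $\mathcal C$, and let $x$ be the nearest point of $\mathcal X$. Since $K$ is Lipschitz, the functions $\ell(g_{p,x'}-g_{p,x})$ form a test family supported in an interval of length $ch$. Lemmas 6.1 and 6.2, with $s=0$ and $u=3$, give
$$|Z(x')-Z(x)|\le c\ell^{-1}\sqrt{Nh\ell^{D+1}}$$
for all such $x'$, with probability $1-O(1/N)$. Finally, $Z$ is $cN/h$-Lipschitz.

By (5), with probability tending to one,
$$\|\bar\lambda-\mathbb E\bar\lambda\|_{\mathcal C}\le(1+c\eta)\|K\|_2\sqrt{\frac{2Q\Gamma_N}{Nh}}=(1+c\eta)\frac{\|\psi\|_2^2}{\int\psi}\,r_N.$$
Adding (6) and (7), and taking $\eta$ small, proves the theorem. ∎

### 6.3 Proof of Theorems 3.2 and 3.3

Fix $s\in[0,D]$ and $\varepsilon\in(0,1)$. Choose $\eta\in(0,1)$ such that
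$$(1+\eta)^2(1-\varepsilon)<1-\eta.\tag{9}$$
Constants may now depend on $\varepsilon$ and $\eta$.

**Step 1: the hazards.** Define $\lambda_0\in(0,M)$ by $\lambda_0e^{\lambda_0x_2}=Q$, and put
$$\phi(y)=\psi(y)-\eta\,\psi\big(\eta(y-a)-a\big).$$
The two terms have supports with disjoint interiors. Thus $\phi(0)=1$, $\int\phi=0$, $\phi'$ is 1-Lipschitz and $\|\phi\|_2^2=(1+\eta)\|\psi\|_2^2$. Let $[-a',a']$ contain the support of $\phi$.

Put $\alpha=1/\{5(D+1)\}$. To a box of size $N$, associate
$$R=D\alpha\ell,\qquad m=\lfloor N^{(1-\eta)\alpha}\rfloor,\qquad\kappa=\lceil\ell^s\rceil,\qquad h^5=\frac{2(1-\varepsilon)Q\Gamma_N}{\kappa NL^2\|\psi\|_2^2}.$$
Then
$$\Gamma_N=\upsilon R^D\alpha\ell,\qquad Lh^2\ge(1-\varepsilon)\kappa^{-2/5}r_N.\tag{10}$$

Let $\Delta=2a'hm$, and divide $J=[x_2-2\Delta,x_2-\Delta)$ into $m$ *windows* of length $2a'h$. Let $\pi$ be the probability of $J$ under the exponential law of rate $\lambda_0$. Since $1/5=(D+1)\alpha$, we have $\pi e^R=N^{-\eta\alpha+o(1)}\to0$.

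From any sequence of admissible boxes with $N\to\infty$, extract a subsequence $\mathcal R_1,\mathcal R_2,\dots$, and index the above quantities by $k$. Make $N_1$ large and the growth fast enough that the $J_k$ are disjoint subsets of $\mathcal C$, the $R_k$ increase, and $\sum_k\pi_ke^{R_k}$ is as small as required below. In particular, $\pi_0:=1-\sum_{k\ge1}\pi_k\ge1/2$.

Let $y_{kj}$ be the centers of the windows. For signs $\theta=(\theta_{kj})$, define
$$\lambda_\theta(y)=\lambda_0+\sum_{k\ge1}\sum_{j\le m_k}\theta_{kj}\,Lh_k^2\,\phi\Big(\frac{y-y_{kj}}{h_k}\Big),$$
and let $f_\theta$ be the corresponding density. The supports have disjoint interiors, so $\lambda_\theta'$ is $L$-Lipschitz and $\lambda_0/2\le\lambda_\theta\le M$.

Since $\int\phi=0$, the cumulative hazard equals $\lambda_0y$ outside the interiors of the windows, and it is $\lambda_0y+O(h_k^3)$ on $J_k$. Consequently, neither the probabilities of the windows nor the density outside them depend on $\theta$. Within a window, $f_\theta$ depends only on the sign of that window. On $J_k$,
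$$\lambda_\theta/\bar F_\theta\le Qe^{-\lambda_0\Delta_k}(1+ch_k^2)\le Q.$$
Elsewhere on $\mathcal C$, the ratio is $\lambda_0e^{\lambda_0y}\le Q$. So A2 holds.

**Step 2: the field.** Let $\mathcal B_k=\{p\in\mathbb Z^D:|p|\le R_k/2\}$ and $V_k=\#\mathcal B_k\sim\upsilon R_k^D$. Define $\nu_k$ and $\mu_k$ by
$$\nu_k=\frac{\pi_k}{1-\sum_{l>k}\pi_l}=1-(1-\mu_k)^{V_k}.$$
Then $V_k\mu_k\sim\pi_k$, and we may assume that $V_k\mu_k\le2\pi_k$ for every $k$. Divide each window of $J_k$ into equal *cells* of length between $N_k^{-2}/2$ and $N_k^{-2}$.

Take the following mutually independent variables.

* For each layer $k\ge1$, color $i\in\{1,\dots,\kappa_k\}$ and center $o\in\mathbb Z^D$, there is a *source* $(k,i,o)$. It is active with probability $\mu_k$. It has an independent *mark*, drawn from $f_\theta$ conditioned on $J_k$.
* Each point $p$ has a uniformly distributed color $i_k(p)$ for every layer. It also has a *background value*, drawn from $f_\theta$ conditioned on the complement of $\bigcup_kJ_k$, and an auxiliary uniform variable.

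A source $(k,i,o)$ *reaches* $p$ if it is active, $i=i_k(p)$ and $p-o\in\mathcal B_k$. Layer $k$ reaches $p$ with probability $\nu_k$, independently over $k$. Since $\sum_k\nu_k<\infty$, almost surely only finitely many layers do so.

If no source reaches $p$, let $\mathcal T_p$ be its background value. Otherwise, the *parent* of $p$ is the source that reaches it in the highest layer, with ties broken by the lexicographic order of the centers. Use the auxiliary variable of $p$ to draw $\mathcal T_p$ from $f_\theta$ conditioned on the cell containing the mark of its parent.

This field is strictly stationary. The parent lies in layer $k$ with probability $\nu_k\prod_{l>k}(1-\nu_l)=\pi_k$, and its identity is independent of the marks. Hence $\mathcal T_p$ has density $f_\theta$, and it is integrable.

**Step 3: verification of A1.** Take $E,E'$ as in A1, and put $\varrho=\rho_1z+\rho_2w>0$. Every point of $E$ is at distance at least $\varrho$ from every point of $E'$.

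Construct $\mathcal T^*$ by resampling all sources in the layers with $R_k\ge\varrho$. In any other layer, no center is within $R_k/2$ of both sets. Thus $(\mathcal T_p^*)_{p\in E'}$ and $(\mathcal T_p)_{p\in E}$ depend on disjoint collections of independent variables.

We have $\mathcal T_p^*=\mathcal T_p$ unless a resampled layer reaches $p$ before or after resampling. This event has probability at most $2\sum_{R_k\ge\varrho}\nu_k$ and is independent of the background value. On it, $|\mathcal T_p-\mathcal T_p^*|$ is at most $x_2$ plus the background value, whose mean is at most $2/\lambda_0$. Therefore
$$\mathbb E|\mathcal T_p-\mathcal T_p^*|\le c\,e^{-\varrho}\sum_k\pi_ke^{R_k}\le Ae^{-\varrho},$$
which proves A1. If the $C_p$ are i.i.d., the copies $\min(\mathcal T_p^*,C_p)$ prove the same bound for $(X_p)$.

**Step 4: verification of A4($s$).** Fix $p\ne p'$, and regard the background as layer $0$.

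The probability that $p,p'$ use layers $k,l$ without sharing a parent is at most $4\pi_k\pi_l$. For $k,l\ge1$, a union bound over pairs of distinct sources gives $V_k\mu_kV_l\mu_l$. If one layer is $0$, use $\pi_0\ge1/2$. Given activities and colors for which no parent is shared, the two values are independent. These cases contribute at most $4M^2|I|^2$ to $\mathbb P(\mathcal T_p\in I,\mathcal T_{p'}\in I)$.

The two points share a parent in layer $k$ with probability at most $\pi_k/\kappa_k$. The conditional probability of $I$ within a cell of that layer is at most $\min(1,4|I|N_k^2)$. So shared parents contribute at most
$$\sum_k\mathbb P(\mathcal T_p\in I\cap J_k)\,\kappa_k^{-1}\min(1,4|I|N_k^2).$$
If $N_k^4\ge1/|I|$, then $\kappa_k^{-1}\le5^s\{\log(e/|I|)\}^{-s}$. Otherwise, $4|I|N_k^2\le4|I|^{1/2}$. Altogether,
$$\mathbb P(\mathcal T_p\in I,\mathcal T_{p'}\in I)\le M|I|\big[5^s\{\log(e/|I|)\}^{-s}+4|I|^{1/2}+4M|I|\big].$$
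For a suitable $A_0=A_0(M,d)$, this is at most $A_0|I|\{\log(e/|I|)\}^{-s}$. Every field constructed above therefore has its law in $\mathcal P_s$.

**Step 5: reduction to independent tests.** Let the signs be independent and uniform. Consider the box $\mathcal R_k$, and drop the index $k$. All $o(1)$ terms below refer to $k\to\infty$ and are uniform over the windows.

For the points of $\mathcal R$ whose parent is in layer $k$, replace the draw within the cell by a uniform draw. The density $f_\theta$ is Lipschitz and bounded below on $\mathcal C$. For every $\theta$, the replacement therefore changes the law of the data by at most $cN\cdot N^{-2}$ in total variation.

Now reveal to the statistician:

* the censoring times, all activities, and all variables attached to points;
* the signs and marks of all other layers;
* the marks of the active sources of layer $k$ with centers in $\mathcal R+\mathcal B$.

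The modified data are a function of these variables. Only the marks in the last item carry information about the signs $\theta_1,\dots,\theta_m$ of layer $k$.

Let $N^{(j)}$ be the number of those marks in window $j$. It is binomial, and its law does not depend on $\theta$. Admissibility gives $\#(\mathcal R+\mathcal B)\sim N$. Hence its mean is $(1+o(1))\bar n$, where
$$\bar n=\frac{\kappa N}V\,2a'h\,\lambda_0e^{-\lambda_0x_2}=N^{4/5+o(1)}.$$
By Chebyshev's inequality and $m\le N^{1/10}$, all $N^{(j)}$ are at most $(1+\eta)\bar n$ with probability tending to one.

Condition on the first two items and on the window containing each mark. The pairs consisting of $\theta_j$ and the marks in window $j$ are then independent over $j$. Given $\theta_j=\pm1$, these marks are i.i.d. with density $f_\pm$, the normalized restriction of $f_\theta$ to the window.

**Step 6: the error of one test.** Write $f_\pm=f_\circ(1\pm\zeta)$, where $f_\circ=(f_++f_-)/2$. By Step 1,
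$$\int f_\circ\zeta=0,\qquad f_\circ=\frac{1+o(1)}{2a'h},\qquad\zeta(y)=\frac{Lh^2}{\lambda_0}\phi\Big(\frac{y-y_j}h\Big)+O(h^3).$$
For $n\le(1+\eta)\bar n$, the definitions of $\lambda_0$ and $h$, together with (10), yield
$$\frac n2\int f_\circ\zeta^2\le(1+\eta+o(1))\frac{\kappa NL^2h^5\|\phi\|_2^2}{2VQ}=\{(1+\eta)^2(1-\varepsilon)+o(1)\}\alpha\ell.\tag{11}$$
They also give $nh^4=O(\ell)$.

The Hellinger affinity is
$$\mathcal A=\int\sqrt{f_+f_-}=1-\tfrac12\int f_\circ\zeta^2+O(h^8).$$
Under the density $\sqrt{f_+f_-}/\mathcal A$, the variable $\log(f_+/f_-)=2\zeta+O(h^6)$ has mean $O(h^6)$ and second moment $O(h^4)$. Let $W$ be a sum of $n$ independent copies of this variable. Then
$$\mathbb E|W|\le c\big(nh^6+\sqrt{nh^4}\big)=O(\sqrt\ell).$$
By Jensen's inequality and (11), the Bayes error for $\theta_j$ from $n$ marks is
$$\frac12\int\min(f_+^{\otimes n},f_-^{\otimes n})=\frac12\mathcal A^n\,\mathbb Ee^{-|W|/2}\ge N^{-(1+\eta)^2(1-\varepsilon)\alpha-o(1)}=:e_N.$$

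**Step 7: conclusion.** If $\|\lambda^\dagger-\lambda_\theta\|_{\mathcal C}<Lh^2$, then $\lambda^\dagger(y_j)-\lambda_0$ has sign $\theta_j$ for every $j$. The posterior law of these signs is a product measure. So, uniformly over estimators,
$$\mathbb P\big(\|\lambda^\dagger-\lambda_\theta\|_{\mathcal C}<Lh^2\big)\le(1-e_N)^m+o(1)\to0,\tag{12}$$
because $me_N\to\infty$ by (9). The probability here includes the prior.

Every sequence of admissible boxes with $N\to\infty$ has a subsequence satisfying (12). This proves the minimax statement with threshold $Lh^2$.

For a given family of estimators, select indices $k$ along which the probabilities in (12) are summable, without changing the field. The Borel–Cantelli lemma and Fubini's theorem provide one $\theta$ for which, almost surely, the error is at least $Lh_k^2$ at all but finitely many selected indices.

By (10), $Lh^2\ge(1-\varepsilon)r_N$ when $s=0$. For general $s$, taking $\varepsilon=1/2$ gives $Lh^2\ge c_0r_{N,s}$. Both theorems follow. ∎

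### 6.4 Proof of Theorem 3.4

Put $h_s=r_{N,s}^{1/2}$ and fix $B>1$. We prove the bound uniformly over $x\in\mathcal C$ and $h\in[h_s/B,Bh_s]$.

Given the censoring times, the functions $y\mapsto K((x-y)/h)\mathbf 1\{y\le C_p\}$ form a test family. By Lemma 6.1, it has variance weights $ch_s\ell^{D-s}$. Apply Lemma 6.2 with $u=6$ on a grid of mesh $N^{-2}$ in $(x,h)$. The estimator and its conditional mean are $c/h_s^2$-Lipschitz in $(x,h)$. Hence, outside an event of probability $cN^{-2}$,
$$\sup_{x,h}\Big|\widetilde f_h^*(x)-\frac1h\int K\Big(\frac{x-y}h\Big)f(y)\bar G_N(y)\,dy\Big|\le c\sqrt{\frac{\ell^{D+1-s}}{Nh_s}}=c\,r_{N,s}.$$

Lemma 6.3, applied to the field $(C_p)$ without censoring, gives $\sup|\bar G_N-\bar G|\le N^{-9/20}$. This bound is trivial if $C_p\equiv\infty$. A second application, conditionally on $(C_p)$, gives
$$\sup_y|Y_N(y)-\{1-H(y)\}|\le2N^{-9/20}.\tag{13}$$
The exceptional probabilities are again $O(N^{-2})$. The sum of $N^{-2}$ over all boxes is $(\sum_{n\ge1}n^{-2})^D<\infty$. Almost surely, all these bounds therefore hold for all but finitely many admissible boxes.

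The functions $f^*=f\bar G$ and $H$ have Lipschitz derivatives on $[0,b]$, and $K$ is symmetric. Their smoothing biases are thus $O(h_s^2)$. Since
$$\widetilde H_h(x)=\int K(y)\{1-Y_N(x-hy)\}\,dy,$$
we obtain
$$\sup_{x,h}\big(|\widetilde f_h^*(x)-f^*(x)|+|\widetilde H_h(x)-H(x)|\big)=O(r_{N,s})\quad\text{a.s.}$$
As $\lambda=f^*/(1-H)$ and $H(x_2)<1$, this proves the assertion for $\widetilde\lambda_h$.

Finally, suppose that $H'>0$ on $\mathcal C$ and $k/N\asymp h_s$. By continuity, $H'$ is bounded above and away from zero near $\mathcal C$. Since $N^{-9/20}=o(h_s)$, (13) shows that, for a suitable $B$, all nearest neighbor radii at points of $\mathcal C$ eventually lie in $[h_s/B,Bh_s]$. The bound above, which is uniform in $h$, then applies to $\widehat\lambda_k$. ∎
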